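# The Limits of Utility Design for Greedy Algorithms in Symmetric Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designed utilities can make a greedy algorithm more efficient, but in general resource allocation games its guarantee stays below that of centralized algorithms. We study how much of this gap can be closed when all agents have the same action set and utilities may depend on the number of agents and on their order. Let $1-\varepsilon$ be the Poisson concavity ratio of the concave welfare rule, which is the guarantee of linear programming with rounding. For $\varepsilon\le 1/4$, an explicit design loses at most $4\varepsilon\ln(1/\varepsilon)$ after one round of best responses. Our main result is that the logarithm is necessary. For sensor coverage with detection probability $D\to0$, where $\varepsilon\sim D/2$, the optimal loss is $(\frac14+o(1))D\ln(1/D)$. The lower bound holds for every utility that is computed from the earlier choices and the candidate action and ignores resource names. We also characterize the welfare rules for which such a utility attains $1-\varepsilon$. Among rules of sublinear growth, these are exactly the multi-coverage rules. Finally, additive utilities that depend on loads alone cannot guarantee more than $7/8$ for multi-coverage.

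## I. Introduction

Many multi-agent systems must settle on an allocation before there is time to reach an equilibrium. The simplest protocol for doing so lets the agents act once each, in sequence. If every agent maximizes the system welfare, this is the greedy algorithm. A designer can often do better by giving the agents other utilities to maximize.

Konda, Chandan, Grimsman and Marden [1] optimized this choice for resource allocation games. For welfare rules of curvature $C$, they raised the one-round guarantee from $1/(1+C)$ to $1-C/2$. They also showed that no fixed number of further rounds improves on it (see also [2]), although $1-C/e$ is achievable at equilibrium.

The worst cases in [1] give different agents different action sets. Agents are often interchangeable, however. This is the classical setting of the greedy algorithm [3], and the sensor coverage simulations in [1] draw all action sets from one distribution. We ask how far the one-round guarantee can be improved for such agents. Our benchmark is the Poisson concavity ratio $1-\varepsilon$, which a centralized polynomial-time algorithm attains [4]. The following results concern agents with a common action set and a concave welfare rule.

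- In Theorem 1, we give an explicit position-dependent design with loss $O(\varepsilon\ln(1/\varepsilon))$. In Theorem 2, we show that the optimal loss for sensor coverage is $(\frac12+o(1))\varepsilon\ln(1/\varepsilon)$. The optimum is taken over all utilities, including non-local and non-additive ones, that see only the earlier choices and the candidate action and ignore resource names.
- In Theorem 3, we give a necessary and sufficient condition on the welfare rule for such a utility to attain $1-\varepsilon$.
- In Theorem 4, we show that the position-independent rules of [1] lose at least $1/8$ on multi-coverage rules, whose $\varepsilon$ can be arbitrarily small.

The closest work on the benchmark is that of Barman, Fawzi and Fermé [4]. Fahrbach, Liaee and Zadimoghaddam [5] accelerate their algorithm and give multi-coverage instances on which the ordinary greedy algorithm stays near $1-1/e$. To our knowledge, no earlier result separates all designed greedy algorithms from the Poisson ratio under a common action set.

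Several of our tools have precedents. The binomial potential in Theorem 3 follows Young's oblivious rounding [7] and the AdWords algorithm of Devanur, Sivan and Azar [8]. For set covering it gives the weights of distorted greedy [9]. Related methods for i.i.d. arrivals appear in [10], [11]. The design in Theorem 1 is a discrete version of the Frank–Wolfe method with uniform weights, whose standard upper bound also contains a logarithm [12]. Harmonic sums from shrinking updates, and duality between algorithms and martingales, are familiar from online learning [13], [14]. Our hard games encode conditionally identically distributed sequences [16], in particular Pemantle's time-dependent Pólya urn [15].

## II. Model

A *symmetric resource allocation game* has a finite resource set $\mathcal R$ and agents $1,\dots,n$ with a common action set $\mathcal A\subseteq2^{\mathcal R}$ containing $\varnothing$. Several agents may choose the same action. The welfare of a joint action $a$ is
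$$\mathrm W(a)=\sum_{r\in\mathcal R}w(|a|_r),$$
where the *load* $|a|_r$ is the number of agents that select $r$. Throughout, the welfare rule $w$ is nondecreasing and concave, with $w(0)=0$ and $w(1)=1$. Its *curvature* is $C=1-\lim_j(w(j+1)-w(j))$.

In a *one-round walk*, agents $t=1,\dots,n$ in turn choose an action $a_t\in\mathcal A$ that maximizes a utility $\mathrm U_t(a_1,\dots,a_t)$. The *history* $h_r^t\in\{0,1\}^t$ records which of $a_1,\dots,a_t$ contain $r$.

**Definition 1 (Designs).** In a *sequential design*, $\mathrm U_t$ is an arbitrary function of $n$, $t$ and the counts $|\{r:h^t_r=h\}|$ for $h\in\{0,1\}^t$. The design is *additive* if
$$\mathrm U_t=\sum_{r\in a_t}u_t(h_r^{t-1}).$$
An additive design is *positional* if $u_t$ depends on the history only through the current load $x$. It is *static* if moreover $u_t(x)=u(x+1)$ for a single rule $u\ge0$.

The designs optimized in [1] are the static ones. Sequential designs are much more general, but they cannot use resource names or inspect the other actions in $\mathcal A$. Some restriction of the latter kind is needed, since a utility with access to $\mathcal A$ could encode an optimal allocation.

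As in [1], the efficiency of a design in a game is the welfare of its worst one-round walk divided by the optimal welfare. We write $\mathrm{Eff}^{\rm sym}(w)$ for the supremum, over sequential designs, of the infimum of this ratio over symmetric games with any number of agents. The *loss* is one minus the efficiency. Every guarantee that we prove for a design also holds in expectation when the action sets are drawn independently from one unknown distribution (Lemma 1).

**Definition 2 (Poisson concavity ratio [4]).**
$$\alpha(w)=\min_{z\in\{1,2,\dots\}}\frac{\mathbb E\,w(\mathrm{Poi}(z))}{w(z)}.$$

By [4, Theorem 1], selecting $n$ sets from a given family to maximize $\mathrm W$ has a polynomial-time $\alpha(w)$-approximation. If $w(j)=o(j)$, any better constant is NP-hard for that problem. The algorithm applies to symmetric games by listing each action $n$ times. Our lower bounds use no complexity assumption.

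## III. One Round Guarantees

We first show that one round comes within a logarithmic factor of the centralized loss. Let $g(y)=\mathbb E\,w(\mathrm{Poi}(y))$. Agent $t$ extrapolates the loads to the end of the round by scaling them by $n/t$, and evaluates them with $g$.

**Theorem 1.** *Suppose that $\alpha(w)=1-\varepsilon$ with $0<\varepsilon\le1/4$. In every symmetric game, the positional design*
$$u_t(x)=\frac tn\left[g\Big(\frac{n(x+1)}t\Big)-g\Big(\frac{nx}t\Big)\right]\tag{1}$$
*has efficiency at least $1-4\varepsilon\ln(1/\varepsilon)$.*

One might expect a better design to remove the logarithm. This fails already for the sensor coverage rule used in [1],
$$w_D(j)=\frac{1-(1-D)^j}{D},$$
where $D$ is the probability that one sensor detects an event. Here $\alpha(w_D)=(1-e^{-D})/D$ by [4, Proposition B.2], so $\varepsilon=(\frac12+o(1))D$.

**Theorem 2.** *As $D\to0$, the optimal efficiency of sequential designs in symmetric games is*
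$$\mathrm{Eff}^{\rm sym}(w_D)=1-\Big(\frac14+o(1)\Big)D\ln\frac1D .$$
*An additive design achieves this asymptotic value.*

The worst optimal loss among rules with Poisson ratio $1-\varepsilon$ is therefore $\Theta(\varepsilon\ln(1/\varepsilon))$, with a constant between $\frac12-o(1)$ and $4$. In particular, the loss of the best sequential design can exceed $\varepsilon$ by an arbitrarily large factor.

In the hard game, agent $t$ is offered a decoy that meets the earlier choices exactly as the optimal actions do, so no utility can tell them apart. The decoy overlaps the later decoys too much, and this costs an amount roughly proportional to $1/t$. Summing over the agents produces the logarithm.

## IV. Attaining the Poisson Ratio

For some welfare rules, one round loses nothing against the benchmark. Linear rules are a trivial example. The next theorem identifies all the others.

**Theorem 3.** *Let $w$ be nonlinear with curvature $C$. Let $b$ be the largest integer with $w(b)=b$, and let $\rho=\mathbb E\,w(\mathrm{Poi}(b))/b$. Then $\mathrm{Eff}^{\rm sym}(w)\le\alpha(w)$, with equality if and only if*
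$$\rho\,\big(w(b+1)-w(b)\big)\le1-C.\tag{2}$$
*If (2) holds, the common value is $\rho$. For $n>b$ it is guaranteed by the positional design*
$$u_t(x)=\mathbb E\big[w(x+1+N_t)-w(x+N_t)\big],\qquad N_t\sim\mathrm{Bin}(n-t,b/n),\tag{3}$$
*and for $n\le b$ by $u_t\equiv1$.*

Condition (2) holds for the $b$-covering rules $(1-C)j+C\min(j,b)$ of [1]. Their optimal static one-round efficiency in general games is $1-C(\frac b{b+1})^b$ [1]. In symmetric games, Theorem 3 raises this to exactly $1-Cb^be^{-b}/b!$, which equals their optimal price of anarchy in general games [6]. For $b=1$, the improvement is from $1-C/2$ to $1-C/e$.

If $w(j)=o(j)$, then $C=1$, and (2) holds only for the multi-coverage rules $\min(j,b)$. Hence no sequential design attains the Poisson ratio for the harmonic rule $\sum_{i\le j}1/i$, for $j^d$ with $0<d<1$, or for $w_D$ with $0<D<1$.

## V. Guarantees of Static Rules

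The designs (1) and (3) use each agent's position. The next result shows that an additive design based on loads needs this information.

**Theorem 4.** *Let $w(j)=\min(j,b)$ with $b\ge1$. For every static rule there is a symmetric game with $2b$ agents in which the efficiency is at most $7/8$.*

Since $\alpha(w)\to1$ as $b\to\infty$, static rules admit no loss bound that vanishes with $\varepsilon$.

## VI. Illustrative Example

Suppose that each location should be watched by $b$ sensors, so that $w(j)=\min(j,b)$. Design (3) becomes
$$u_t(x)=\mathbb P\big(\mathrm{Bin}(n-t,b/n)<b-x\big).$$
A sensor values a location by the probability that it would remain short of $b$ observers if the later sensors acted at random. The table gives the optimal guarantees.

| $b$ | 1 | 2 | 5 | 20 | 100 |
|---|---|---|---|---|---|
| General games, static rules [1] | 0.500 | 0.556 | 0.598 | 0.623 | 0.630 |
| Symmetric games, sequential designs | 0.632 | 0.729 | 0.825 | 0.911 | 0.960 |

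By Theorem 4, static rules cannot reach the last two entries of the second row, even in symmetric games.

## VII. Conclusion

For interchangeable agents, position-dependent utilities bring one round of best responses within a logarithmic factor of the centralized loss. That factor cannot be removed in general, and condition (2) describes exactly when there is no gap. The best universal constant in Theorem 1 remains open. The design in Theorem 2 comes from a linear program of exponential size, and an efficiently computable one would be useful.

## References

[1] R. Konda, R. Chandan, D. Grimsman, J. R. Marden, "Optimal utility design of greedy algorithms in resource allocation games," *IEEE Trans. Automatic Control*, 2024. arXiv:2204.10364.

[2] R. Konda, R. Chandan, D. Grimsman, J. R. Marden, "Best response sequences and tradeoffs in submodular resource allocation games," arXiv:2406.17791.

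[3] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Programming*, 1978.

[4] S. Barman, O. Fawzi, P. Fermé, "Tight approximation guarantees for concave coverage problems," *STACS*, 2021. arXiv:2010.00970.

[5] M. Fahrbach, M. Liaee, M. Zadimoghaddam, "Accelerated relax-and-round for concave coverage problems," arXiv:2605.06900.

[6] R. Chandan, D. Paccagnan, J. R. Marden, "Tractable mechanisms for computing near-optimal utility functions," arXiv:2102.04542.

[7] N. E. Young, "Randomized rounding without solving the linear program," *SODA*, 1995.

[8] N. R. Devanur, B. Sivan, Y. Azar, "Asymptotically optimal algorithm for stochastic adwords," *EC*, 2012.

[9] C. Harshaw, M. Feldman, J. Ward, A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," *ICML*, 2019.

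[10] N. R. Devanur, K. Jain, B. Sivan, C. A. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *J. ACM*, 2019.

[11] S. Agrawal, N. R. Devanur, "Fast algorithms for online stochastic convex programming," *SODA*, 2015.

[12] R. M. Freund, P. Grigas, "New analysis and results for the Frank–Wolfe method," *Math. Programming*, 2016.

[13] E. Takimoto, M. K. Warmuth, "The minimax strategy for Gaussian density estimation," *COLT*, 2000.

[14] J. Abernethy, A. Agarwal, P. L. Bartlett, A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

[15] R. Pemantle, "A time-dependent version of Pólya's urn," *J. Theoretical Probability*, 1990.

[16] P. Berti, L. Pratelli, P. Rigo, "Limit theorems for a class of identically distributed random variables," *Annals of Probability*, 2004.

## Appendix

Part A gives one lemma for certifying designs and one for constructing hard games. Parts B–E prove Theorems 1–4 in order.

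*Notation.* For $\xi\in\{0,1\}^n$, write $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$ and $x_t=\xi_1+\dots+\xi_t$. We extend $w$ to $[0,\infty)$ by linear interpolation, and write $y^+=\max(y,0)$.

### A. Certificates and Game Constructions

The first lemma is a counterpart, for symmetric games, of the dual program in [1].

**Lemma 1.** *Suppose that $\gamma\ge0$ and that, for all $\xi\in\{0,1\}^n$ and $z\in\{0,\dots,n\}$,*
$$w(x_n)+\sum_{t=1}^nu_t(\xi_{<t})\Big(\frac zn-\xi_t\Big)\ge\gamma\,w(z).\tag{4}$$
*Then the additive design $(u_t)$ has efficiency at least $\gamma$ in every symmetric $n$-agent game. If instead the action sets are i.i.d. and ties are broken without looking at later action sets, its expected welfare is at least $\gamma$ times the expected optimum.*

*Proof.* Let $o$ be optimal and let $z_r=|o|_r$. Agent $t$ weakly prefers $a_t$ to each $o_j$. Averaging over $j$ gives
$$\sum_ru_t(h_r^{t-1})\Big(\frac{z_r}n-\mathbf 1\{r\in a_t\}\Big)\le0.\tag{5}$$
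Apply (4) with $\xi=h_r^n$ and $z=z_r$, sum over $r$, and use (5).

In the i.i.d. case, put $z_r=\mathbb E|o|_r$ and let $J$ be a uniformly random agent. Given agent $t$'s action set, draw a comparison action from the conditional law of $o_J$ given that agent $J$ has this action set. The comparison action is independent of the earlier choices and contains $r$ with probability $z_r/n$. Thus (5) holds in expectation. Inequality (4) extends to real $z\in[0,n]$ because its left side is affine in $z$. Finally, $\mathbb E\,\mathrm W(o)\le\sum_rw(z_r)$ by concavity. ∎

Call a random pair $(\xi,Z)\in\{0,1\}^n\times\{0,\dots,n\}$ *balanced* if
$$\mathbb E[\xi_t\mid\xi_{<t}]=\mathbb E[Z\mid\xi_{<t}]/n\quad\text{for all }t.$$
Let $\mathcal S$ be the set of maps $s:\{1,\dots,n\}\to\{1,\dots,n\}$ with $s(t)\le t$, and put $X_s=\sum_t\xi_{s(t)}$.

**Lemma 2.** *If $(\xi,Z)$ is balanced, has rational probabilities, and satisfies $\mathbb EZ>0$, then*
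$$\mathrm{Eff}^{\rm sym}(w)\le\max_{s\in\mathcal S}\frac{\mathbb E\,w(X_s)}{\mathbb E\,w(Z)}.$$

*Proof.* Given $(\xi,Z)$, let $O$ be a uniformly random subset of $\{1,\dots,n\}$ of size $Z$. For each outcome $(\xi,O)$, create a number of resources proportional to its probability. The actions are $\varnothing$, the decoys $d_i=\{\xi_i=1\}$, and the sets $o_j=\{j\in O\}$, for $1\le i,j\le n$. The allocation $(o_1,\dots,o_n)$ has welfare $|\mathcal R|\,\mathbb E\,w(Z)$.

Fix a sequential design, and suppose that the agents before $t$ have chosen from $\{\varnothing,d_1,\dots,d_{t-1}\}$. The history of a resource is then a function of $\xi_{<t}$. For $i\ge t$ and every $j$, balance and the tower property give
$$\mathbb P(\xi_i=1\mid\xi_{<t})=\mathbb E[Z\mid\xi_{<t}]/n=\mathbb P(j\in O\mid\xi_{<t}).$$
So $d_t,\dots,d_n,o_1,\dots,o_n$ all produce the same history counts and the same utility. Agent $t$ therefore has a best response in $\{\varnothing,d_1,\dots,d_t\}$.

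By induction, some walk has this form at every step. Replacing its empty actions by $d_1$ cannot lower its welfare, and gives welfare $|\mathcal R|\,\mathbb E\,w(X_s)$ for some $s\in\mathcal S$. ∎

*Remark.* Ties are inessential for additive designs that pay a positive amount for unused resources. Add $n+1-i$ private resources to $d_i$, and duplicate the original resources many times. Then every walk has the above form, and the ratio changes by an arbitrarily small amount.

### B. Proof of Theorem 1

We first show that a Poisson ratio close to one makes $g$ smooth.

**Lemma 3.** *If $\alpha(w)=1-\varepsilon$, then $y|g''(y)|\le8\varepsilon g(y)$ for all $y>0$.*

*Proof.* As in [6], write
$$w(j)=(1-C)j+\sum_{\ell\ge1}c_\ell\min(j,\ell),\qquad c_\ell=2w(\ell)-w(\ell-1)-w(\ell+1)\ge0.$$
Let $\pi_j=\mathbb P(\mathrm{Poi}(y)=j)$. Differentiating twice gives
$$y|g''(y)|=y\sum_\ell c_\ell\pi_{\ell-1}=\sum_\ell c_\ell\,\ell\pi_\ell.$$
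Put $K_\ell(j)=\min(j,\ell)-\mathbb E\min(\mathrm{Poi}(j),\ell)\ge0$. Then $\sum_\ell c_\ell K_\ell(j)=w(j)-g(j)\le\varepsilon w(j)$. Averaging over $j$ gives
$$\sum_\ell c_\ell\sum_j\pi_jK_\ell(j)\le\varepsilon g(y).$$
It therefore suffices to show that $\sum_j\pi_jK_\ell(j)\ge\ell\pi_\ell/8$.

The function $K_\ell$ is 1-Lipschitz, being a difference of nondecreasing 1-Lipschitz functions. Stirling's bound gives $K_\ell(\ell)=\ell^{\ell+1}e^{-\ell}/\ell!\ge\kappa$, where $\kappa=\sqrt\ell/e$. For integers $0\le i<\kappa$,
$$\frac{\pi_{\ell+i}\pi_{\ell-i}}{\pi_\ell^2}=\prod_{k=1}^i\Big(1-\frac i{\ell+k}\Big)\ge1-\frac{i^2}\ell\ge1-e^{-2}.$$
Pairing the terms $\ell\pm i$ and applying the AM–GM inequality yields
$$\sum_j\pi_jK_\ell(j)\ge\sqrt{1-e^{-2}}\;\pi_\ell\sum_{|i|<\kappa}(\kappa-|i|).$$
If $\kappa$ has fractional part $q$, the last sum equals $\kappa^2+q(1-q)\ge\ell/e^2$. The claim follows because $e^{-2}\sqrt{1-e^{-2}}>1/8$. ∎

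Let $I(y)=g(y)-yg'(y)\ge0$ be the intercept of the tangent to $g$ at $y$. We claim that, for $0\le v\le y$ and $z\ge0$,
$$I(v)+zg'(y)\ge\big(1-8\varepsilon(y-v)\big)g(z).\tag{6}$$
Let $y_0$ be the point of $[v,y]$ nearest to $z$. Concavity gives $I(y_0)+zg'(y_0)\ge g(z)$. Since $I'(q)=q|g''(q)|$,
$$I(y_0)+zg'(y_0)-I(v)-zg'(y)=\int_v^y\min(q,z)\,|g''(q)|\,dq.$$
By Lemma 3, the integrand is at most $8\varepsilon\min(q,z)g(q)/q\le8\varepsilon g(z)$. This proves (6).

We now verify (4). Put $\Psi_t(x)=\frac tng(nx/t)$ and $\Psi_0(0)=0$, so that $u_t(x)=\Psi_t(x+1)-\Psi_t(x)$. Let $v_t=nx_{t-1}/t$. Bounding $g$ by its tangent at $v_t$ gives
$$\Psi_t(x_{t-1})-\Psi_{t-1}(x_{t-1})\ge I(v_t)/n,$$
where both sides vanish for $t=1$. Since $w\ge g=\Psi_n$ on the integers, telescoping shows that the left side of (4) is at least
$$\frac1n\sum_t\big[I(v_t)+z\,u_t(x_{t-1})\big].$$

The value $u_t(x_{t-1})$ is the average of $g'$ over $[v_t,v_t+n/t]$. By (6) and nonnegativity, the $t$-th bracket is at least $(1-4\varepsilon n/t)^+g(z)$. This bound is nondecreasing in $t$, so the average is at least
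$$g(z)\int_0^1\Big(1-\frac{4\varepsilon}\tau\Big)^+d\tau=g(z)\Big(1-4\varepsilon-4\varepsilon\ln\frac1{4\varepsilon}\Big).$$
Finally, $g(z)\ge(1-\varepsilon)w(z)$ and $5<4\ln4$. Lemma 1 gives efficiency at least $1-4\varepsilon\ln(1/\varepsilon)$. ∎

### C. Proof of Theorem 2

Let $\theta=-\ln(1-D)\sim D$. The function $f(y)=(1-e^{-\theta y})/D$ agrees with $w_D$ on the integers.

**The hard game.** Set $T=\lceil\ln(1/D)\rceil$, $n=\lfloor1/(DT)\rfloor$ and $\lambda_t=1/(2(t+T))$. Starting from $p_0=1/T$, let $\xi_t=1$ with conditional probability $p_{t-1}$, and set
$$p_t=(1-\lambda_t)p_{t-1}+\lambda_t\xi_t.$$
This urn reinforces at half the rate of the classical Pólya urn. Obtain $Z$ by rounding $np_n$ to an adjacent integer at random, without bias. Since $(p_t)$ is a martingale, $(\xi,Z)$ is balanced. Its probabilities are rational.

Put $m_t=\xi_t-p_{t-1}$ and $\nu_t=\mathbb E\,m_t^2=\mathbb E[p_{t-1}(1-p_{t-1})]$. Then $\nu_{t+1}=(1-\lambda_t^2)\nu_t$, and
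$$\sum_{j\ge t}\lambda_j^2\le\frac1{4(t+T-1)}.$$
Hence $\nu_t$ is nonincreasing and equals $(1-o(1))/T$, uniformly in $t$.

Let $\psi(p)=f'(np)$ and $L=n\theta^2/D$. On $[0,1]$ we have $Le^{-\theta n}\le-\psi'\le L$. We claim that
$$Le^{-\theta n}\lambda_j\nu_j\le-\mathbb E[\psi(p_n)m_j]\le L\lambda_j\nu_j.\tag{7}$$
Condition on $\xi_{<j}$, and run the continuations after $\xi_j=1$ and after $\xi_j=0$ with the same uniform random variables. Their states $p^{(1)}$ and $p^{(0)}$ remain ordered, and $\mathbb E[p^{(1)}_n-p^{(0)}_n]=\lambda_j$ by the martingale property. Thus $\mathbb E[\psi(p_n^{(0)})-\psi(p_n^{(1)})]$ lies between $Le^{-\theta n}\lambda_j$ and $L\lambda_j$. Multiplying this quantity by $p_{j-1}(1-p_{j-1})$ gives $-\mathbb E[\psi(p_n)m_j\mid\xi_{<j}]$, which proves (7).

We have $p_n-\xi_t=\sum_{j=t}^n\lambda_jm_j-m_t$ and $\theta n\to0$. Therefore (7) gives, uniformly in $t$,
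$$\mathbb E[\psi(p_n)(p_n-\xi_t)]\ge L\nu_t\left(\frac{e^{-\theta n}}{2(t+T)}-\frac1{4(t+T-1)}\right)\ge\frac{(1-o(1))L}{4T(t+T)}.$$
For $s\in\mathcal S$, bound $f(X_s)$ by the tangent to $f$ at $np_n$. Since $s(t)\le t$,
$$\mathbb Ef(np_n)-\mathbb Ef(X_s)\ge\sum_t\mathbb E[\psi(p_n)(p_n-\xi_{s(t)})]\ge\frac{(1-o(1))L}{4T}\sum_{t=1}^n\frac1{t+T}.$$
The last sum is $(1-o(1))\ln(1/D)$.

The rounding has variance at most $1/4$, and $|f''|\le\theta^2/D$. Hence $\mathbb Ef(Z)\ge\mathbb Ef(np_n)-\theta^2/(8D)$. Also $\mathbb Ef(Z)\le\mathbb EZ=n/T$. Lemma 2 now yields
$$1-\mathrm{Eff}^{\rm sym}(w_D)\ge(1-o(1))\frac{\theta^2}{4D}\ln\frac1D-\frac{T\theta^2}{8Dn}=\Big(\frac14-o(1)\Big)D\ln\frac1D.$$

**The matching design.** Let $\theta\le1$ and $\gamma=1-\theta\big(\frac14\ln\frac1\theta+2\big)$. We show that (4) has a solution $u_t\ge0$ for every $n$. By Farkas' lemma, it suffices to prove $\mathbb Ef(x_n)\ge\gamma\,\mathbb Ef(Z)$ for every random pair $(\xi,Z)$ with
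$$\mathbb E[\xi_t\mid\xi_{<t}]\ge\mathbb E[Z\mid\xi_{<t}]/n\quad\text{for all }t.\tag{8}$$

For $B>0$ and $y\ge0$, define
$$H_B(y)=\min_{0\le p\le B}\Big[\tfrac12(B-p)^2+py\Big].$$
The minimum is attained at $p=(B-y)^+=H_B'(y)$. So $H_B$ is nondecreasing, and it is constant on $[B,\infty)$. We first prove that (8) implies
$$\mathbb EH_B(Z)-\mathbb EH_B(x_n)\le\Big(\frac14\ln(1+B)+\frac54\Big)\mathbb E\min(Z,B).\tag{9}$$

Put $Z'=\min(Z,B)$. By (8), we can multiply $\xi_t$ by a factor in $[0,1]$ that depends only on $\xi_{<t}$ to obtain $\xi'_t$ with
$$\mathbb E[\xi_t'\mid\xi_{<t}]=\mathbb E[Z'\mid\xi_{<t}]/n.$$
Let $X'=\sum_t\xi'_t\le x_n$. Consider the martingale $P_t=\mathbb E[(B-X')^+\mid\xi_1,\dots,\xi_t]\in[0,B]$, its increments $Q_t=P_t-P_{t-1}$, and its average
$$\bar P=\frac1n\sum_{t=1}^nP_{t-1}=P_0+\sum_t\Big(1-\frac tn\Big)Q_t.$$
Using $p=\bar P$ for $H_B(Z')$ and the minimizer $p=P_n$ for $H_B(X')$, we obtain
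$$\mathbb EH_B(Z')\le\tfrac12\mathbb E(B-\bar P)^2+\sum_t\mathbb E[P_{t-1}\xi'_t],$$
$$\mathbb EH_B(X')=\tfrac12\mathbb E(B-P_n)^2+\sum_t\mathbb E[P_t\xi'_t].$$
Let $\tau_t=t/n$. Since martingale increments are orthogonal, the left side of (9) is at most
$$\sum_t\mathbb E\Big[-Q_t\xi'_t-\tfrac12\tau_t(2-\tau_t)Q_t^2\Big].$$
Because $0\le\xi'_t\le1$ and $|Q_t|\le B$, the bracket is at most
$$\xi'_t\min\Big\{\frac1{2\tau_t(2-\tau_t)},\,B\Big\}\le\xi_t'\Big(\frac14+\min\Big\{\frac1{4\tau_t},B\Big\}\Big).$$
Now $\mathbb E\xi_t'=\mathbb EZ'/n$, and
$$\frac1n\sum_t\min\Big\{\frac1{4\tau_t},B\Big\}\le\int_0^1\min\Big\{\frac1{4\tau},B\Big\}d\tau\le1+\frac14\ln(1+B).$$
This proves (9).

Finally, let $B$ be exponentially distributed with rate $\theta$. Direct integration gives
$$\frac{\theta^2}D\,\mathbb E_BH_B(y)=f(y),\qquad\frac{\theta^2}D\,\mathbb E_B\min(z,B)=\theta f(z).$$
We also have $\ln(1+B)\le\ln(1/\theta)+\theta B$. The size-biased law of $B$ is that of a sum of two independent copies, so
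$$\mathbb E_B[\theta B\min(z,B)]\le2\,\mathbb E_B\min(z,B).$$
Averaging (9) over $B$ therefore gives
$$\mathbb Ef(Z)-\mathbb Ef(x_n)\le\theta\Big(\frac14\ln\frac1\theta+\frac74\Big)\mathbb Ef(Z).$$
Thus (4) is feasible, and Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

Write $\alpha=\alpha(w)$ and $\delta=w(b+1)-w(b)<1$. For integers $n>m\ge1$, define
$$V_t(x)=\mathbb E\,w\big(x+\mathrm{Bin}(n-t,m/n)\big),\qquad u_t(x)=V_t(x+1)-V_t(x),$$
and let $\bar u(\xi)=\frac1n\sum_tu_t(x_{t-1})$. Since $V_{t-1}(x)=V_t(x)+\frac mnu_t(x)$, telescoping gives
$$w(x_n)+\sum_tu_t(x_{t-1})\Big(\frac zn-\xi_t\Big)=V_0(0)+(z-m)\,\bar u(\xi).\tag{10}$$
Concavity, together with (10) at $\xi=0$ and $z=0$, gives
$$1-C\le\bar u(\xi)\le\bar u(0)=V_0(0)/m.\tag{11}$$
Moreover, $V_0(0)\ge\mathbb E\,w(\mathrm{Poi}(m))$ by the convex order between binomial and Poisson laws [4, Lemma 2.2]. As $n\to\infty$, $V_0(0)$ converges to this value.

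**Upper bound.** Take $Z\equiv m$ and i.i.d. Bernoulli$(m/n)$ variables $\xi_t$. Given $x_n$, each $X_s$ has mean $x_n$, so $\mathbb E\,w(X_s)\le V_0(0)$. Apply Lemma 2, let $n\to\infty$, and minimize over $m$. This gives $\mathrm{Eff}^{\rm sym}(w)\le\alpha$.

**Sufficiency.** Assume (2) and take $m=b$. For $z\le b$, (11) shows that the right side of (10) is at least $zV_0(0)/b\ge\rho w(z)$. For $z>b$, it is at least
$$\rho b+(z-b)(1-C)\ge\rho\big(b+(z-b)\delta\big)\ge\rho w(z).$$
For $n\le b$, the rule $u_t\equiv1$ satisfies (4) with $\gamma=1$. Lemma 1 gives $\mathrm{Eff}^{\rm sym}(w)\ge\rho\ge\alpha$, so all three are equal.

**Necessity.** Assume $\rho\delta>1-C$. We perturb the i.i.d. pair to lower its ratio, and then check that repeating decoys cannot undo the change.

*Step 1: the perturbation.* Since $g(z)/z$ is nonincreasing, $\alpha$ is attained at some $m\ge b$. We choose an integer $m'$ and a set $\mathcal E\subseteq\{0,1\}^n$ on which
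$$G(\xi)=(m'-m)\bar u(\xi)-\alpha\big(w(m')-w(m)\big)$$
is negative.

- If $m>b$, take $m'=1$ and $\mathcal E=\{0\}$. By (11), $G(0)\to\alpha(w(m)/m-1)<0$ as $n\to\infty$.
- If $m=b$, then $\alpha=\rho$. Choose $\tau\in(0,1)$ and an integer $K$ with $\tau+w(K+1)-w(K)<\rho\delta$. Take $m'=b+1$ and $\mathcal E=\{x_{\lfloor\tau n\rfloor}\ge K\}$. On $\mathcal E$ we have $\bar u\le\tau+w(K+1)-w(K)$.

Let $\xi^0$ have i.i.d. Bernoulli$(m/n)$ coordinates. In both cases there is $c>0$ such that, for all large $n$, we have $G\le-c$ on $\mathcal E$ and $\mathbb P(\xi^0\in\mathcal E)\ge2c$.

*Step 2: a balanced pair.* Fix a rational $\eta\in(0,1)$ with $2\eta m\le c$, and let $n>2m$ be large. Given $\xi$, let $Z=m'$ with probability $\eta\mathbf 1_{\mathcal E}(\xi)$, and $Z=m$ otherwise. Then $p_n(\xi):=\mathbb E[Z\mid\xi]/n$ lies in the interval
$$\mathcal J=[(1-\eta)m/n,\,(1+\eta)m/n].$$
For $h\in\{0,1\}^{t-1}$, define backwards in $t$
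$$p_{t-1}(h)=\frac{p_t(h0)}{1-p_t(h1)+p_t(h0)}.$$
This number $p\in(0,1)$ solves $p=p\,p_t(h1)+(1-p)\,p_t(h0)$, so it also lies in $\mathcal J$.

Let $Y_1,\dots,Y_n$ be independent and uniform on $[0,1]$, and set
$$\xi_t=\mathbf 1\{Y_t\le p_{t-1}(\xi_{<t})\},\qquad\xi_t^0=\mathbf 1\{Y_t\le m/n\}.$$
Then $(p_t)$ is a martingale along $\xi$, so $(\xi,Z)$ is balanced. Its probabilities are rational.

Let $M$ be the event that some $Y_t$ lies in $\mathcal J$. Outside $M$ we have $\xi=\xi^0$, and $\mathbb P(M)\le2\eta m$. Hence $\mathbb P(\xi\in\mathcal E)\ge c$. Take expectations in (10) with $z=Z$. The sum has mean zero by balance, so as $n\to\infty$,
$$\mathbb E\,w(x_n)-\alpha\,\mathbb E\,w(Z)=V_0(0)-\alpha w(m)+\eta\,\mathbb E[\mathbf 1_{\mathcal E}G]\le-c^2\eta+o(1).\tag{12}$$

*Step 3: repeated decoys.* Fix $s\in\mathcal S$ and let $k_t=|s^{-1}(t)|$. Let $\phi$ be the fraction of indices with $k_t=0$, so that $\sum_t|k_t-1|=2\phi n$. Put
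$$F(\xi)=w\Big(\sum_tk_t\xi_t\Big)-w\Big(\sum_t\xi_t\Big).$$
Both $|F(\xi)|$ and $|F(\xi^0)|$ are at most $\sum_t|k_t-1|\mathbf 1\{Y_t\le2m/n\}$. Furthermore,
$$\mathbb P\big(M\cap\{Y_t\le2m/n\}\big)\le\frac{2\eta m}n+\frac{2m}n\cdot2\eta m\le\frac{6\eta m^2}n.$$
It follows that $\mathbb EF(\xi)\le\mathbb EF(\xi^0)+24m^2\eta\phi$.

Given $\sum_t\xi_t^0=x$, the variable $\sum_tk_t\xi^0_t$ has mean $x$. The conditional mean of $F(\xi^0)$ is therefore at most zero. For $x=b$ we can do better, using
$$w(y)\le b+\delta(y-b)-(1-\delta)(b-y)^+.$$
In that case $\sum_tk_t\xi_t^0$ vanishes with probability $\binom{\phi n}b/\binom nb\ge((\phi-b/n)^+)^b$. The probability that $\sum_t\xi^0_t=b$ has a positive limit. So there is $c'>0$, independent of $\eta$, $s$ and large $n$, with
$$\mathbb EF(\xi)\le24m^2\eta\phi-c'\big((\phi-b/n)^+\big)^b.$$
The right side is positive only if $\phi\le b/n+(24m^2\eta/c')^{1/b}$. Thus $\mathbb EF(\xi)\le O(\eta^{1+1/b})+O(1/n)$, uniformly in $s$.

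Add this bound to (12), and choose first $\eta$ small and then $n$ large. We obtain $\mathbb E\,w(X_s)<\alpha\,\mathbb E\,w(Z)$ for every $s\in\mathcal S$. Lemma 2 gives $\mathrm{Eff}^{\rm sym}(w)<\alpha$. ∎

### E. Proof of Theorem 4

If $u(1)=0$, every agent may choose $\varnothing$, and the efficiency is zero. Otherwise normalize $u(1)=1$. Let $J\le b$ be the largest integer such that $u(i)>1/2$ for all $i\le J$. Both games below have $2b$ agents.

*Case $J\le3b/4$.* The nonempty actions are two pairs of resources and $2b$ singletons, all disjoint. A pair that has been chosen $J$ times pays $2u(J+1)\le1$. An unused singleton is always available and pays $1$. So some walk chooses each pair at most $J$ times and has welfare at most $2b+2J$. Choosing each pair $b$ times gives $4b$. The ratio is at most $7/8$.

*Case $J>3b/4$.* The nonempty actions are $\{1,2,3\}$, $\{4,5,6\}$ and $\{1,2,4,5\}$. The first $J$ agents choose the last action, because $4u(i)>2u(i)+1$ for $i\le J$. Resources $3$ and $6$ then receive total load at most $2b-J$, so the welfare is at most $6b-J$. Choosing each of the first two actions $b$ times gives $6b$. The ratio is less than $7/8$. ∎
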